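# A Regularity Threshold for Mode Collapse in the Macroscopic Optimization of Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a swarm can settle at a macroscopic state that abandons part of its target density, and whether a richer macroscopic state prevents this. The density model is a polynomial exponential family of order $\kappa$, and the cost is the reverse Kullback–Leibler divergence from an arbitrary, possibly multimodal, target. On an interval, the answer changes exactly at Hölder exponent $1/2$. If the log-target has a larger exponent, then the cost has a single stationary point for all large $\kappa$. At exponent $1/2$, we construct a target for which, at infinitely many orders, a local minimizer misses almost all of the mass, although the optimal cost tends to zero. The construction works in every dimension $d$. For $d\ge2$, we prove that $C^1$ regularity excludes collapse at large orders and that $C^d$ regularity gives a single stationary point. No log-concavity is assumed.

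## I. INTRODUCTION

A large swarm is conveniently steered through a few aggregate quantities, such as its spatial moments [1]–[3]. In the bilevel framework of Brumali, Carnevale, Martínez and Notarstefano [1], extended in [2], the agents fit an exponential family to their positions and move so as to improve the fitted density. The experiments of [1] use Legendre statistics of order $\kappa$ and the reverse Kullback–Leibler (KL) divergence from a target. Both works prove convergence to stationary points and treat the number of statistics as a compromise between accuracy and cost. However, a larger $\kappa$ is only guaranteed to improve the *best* stationary point. It also allows the density to fall off more abruptly, which could create bad ones. We study the *worst* stationary point as $\kappa$ grows.

The same divergence is minimized in variational inference, where the loss of part of the target is called mode collapse. It has been analyzed for Gaussian mixtures in [4] and for product measures in [5]. Over an exponential family, the objective is convex in the moments when the target belongs to the family, but it can be nonconvex otherwise [6]. The global guarantees that we know for such misspecified targets use Gaussian families together with log-concavity [7], [8], or assume relative convexity of the objective [9]. Polynomial families of growing order are treated in [10], but for the forward divergence, which is convex. Closest to our starting point, [9] and [11] characterize stationary points as fixed points of a weighted least-squares regression.

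Our contribution has three parts. First, on an interval, we prove that the stationary point is unique at large orders whenever the log-target is Hölder continuous with exponent above $1/2$. Second, we show that this fails at exponent $1/2$, where collapsed local minimizers persist. Third, in higher dimensions, we bound the cost of every stationary point by a polynomial approximation error and give a condition for uniqueness.

The exponent $1/2$ also governs the uniform convergence of Legendre series, whose Lebesgue constants grow like $\sqrt\kappa$ [12]. That classical fact concerns a fixed weight. Here the weight is the unknown density itself, and it may be extremely small on most of the domain. Our main tool is a maximum principle for least-squares residuals that holds for every weight.

Section II introduces the model and Section III states the results, which are proved in Section IV. Section V applies them to multimodal targets. Auxiliary proofs are collected in the Appendix.

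*Notation.* We set $\mathcal C:=[-1,1]^d$. The space $\mathcal P_\kappa$, $\kappa\ge1$, consists of the polynomials of degree at most $\kappa$ in each variable, and $E_\kappa(h):=\min_{P\in\mathcal P_\kappa}\|h-P\|_\infty$. We write
$$[u]_\tau:=\sup_{0<\|c-c'\|\le\tau}\frac{|u(c)-u(c')|}{\|c-c'\|^{1/2}},\qquad [u]:=[u]_\infty .$$
The norm of $L^2(I)$ is $\|\cdot\|_{2,I}$, the Lebesgue measure of $S$ is $|S|$, and $p(S):=\int_Sp$ for a density $p$. The Chebyshev polynomial of degree $n$ is $T_n$. Integrals without a domain are taken over the whole workspace. For the classical theorems of Jackson, Markov and Bernstein we refer to [13].

## II. Problem Setup and Regression Reformulation

Let $x=(x_1,\dots,x_N)\in\mathcal C^N$ collect the positions of the agents. Let $\phi:\mathcal C\to\mathbb R^m$, $m=(\kappa+1)^d-1$, list the nonconstant tensor Legendre polynomials in $\mathcal P_\kappa$. We omit the constant because it does not affect the density. Define
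$$p_y:=\frac{e^{y^\top\phi}}{Z(y)},\qquad Z(y):=\int e^{y^\top\phi},\qquad f_\kappa(y):=\int p_y\ln\frac{p_y}{p^\star}.$$
Given $w>0$, the problem of [1] is
$$\min_{x\in\mathcal C^N}f_\kappa(\theta(x)),\qquad \theta(x)=\operatorname*{argmin}_{y\in\mathbb R^m}\Big(-\frac1N\sum_{i=1}^N\ln p_y(x_i)+\frac w2\|y\|^2\Big).\tag{1}$$

**Assumption 1.** The target is $p^\star=e^h/\int e^h$, with $h$ continuous on $\mathcal C$. □

This assumption is in force throughout. We write $B:=\max h-\min h$.

### A. Microscopic and Macroscopic Stationarity

With $\mu(x):=\frac1N\sum_i\phi(x_i)$, the lower level of (1) amounts to
$$\nabla\ln Z(\theta(x))+w\,\theta(x)=\mu(x).\tag{2}$$
We call $x$ *regular* if the Jacobian of $\mu$ with respect to the agents in the interior of $\mathcal C$ has rank $m$. For $d=1$, this means that at least $\kappa$ distinct interior positions are occupied.

**Proposition 1.** (i) If $x$ is a regular stationary point of (1), then $\nabla f_\kappa(\theta(x))=0$.

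(ii) Let $y$ be a local minimizer of $f_\kappa$. For every small enough $w$ and then every large enough $N$, problem (1) has a regular local minimizer $x$ with $\theta(x)=y$. □

See Appendix A for the proof. Thus, the stationary points of $f_\kappa$ govern all regular limit points of the algorithm in [1], and a bad local minimizer of $f_\kappa$ cannot be removed by adding agents. We make no claim about nonregular configurations.

### B. Regression Reformulation

For $P\in\mathcal P_\kappa$, let
$$\mathcal L(P):=\int U(P-h)\,p^\star,\qquad U(t):=1-(1-t)e^t=t^2\int_0^1se^{st}\,ds .$$
This is the KL divergence between unnormalized densities. The loss $U$ satisfies $U'(t)=te^t$ and
$$U(t)\ge\tfrac14\min\{t^2,1\}\ \ (t\in\mathbb R),\qquad U(t)\le2t^2e^t\ \ (t\ge-2),\qquad U(t)\le1\ \ (t\le1).\tag{3}$$
Since $U(-\infty)=1$, abandoning a region costs only its target mass.

**Lemma 1.** (i) The stationary points $y$ of $f_\kappa$ correspond bijectively to the stationary points $P$ of $\mathcal L$, and local minimizers of $\mathcal L$ give local minimizers of $f_\kappa$. The *residual* $W:=P-h$ of such a pair satisfies
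$$e^Wp^\star=e^{-f_\kappa(y)}p_y,\qquad \int U(W)p^\star=1-e^{-f_\kappa(y)},\tag{4}$$
$$\int q\,We^Wp^\star=0\quad\text{for all }q\in\mathcal P_\kappa.\tag{5}$$

(ii) If $h-r\in\mathcal P_\kappa$ and $\varepsilon:=\|r\|_\infty$, then $Q:=W+r$ belongs to $\mathcal P_\kappa$ and
$$\int(Q^2+W^2)e^Wp^\star\le\int(Q^2+W^2)p_y\le\varepsilon^2.\tag{6}$$

(iii) The sublevel sets of $f_\kappa$ are compact, and at most one stationary point has $W\ge-1$ on $\mathcal C$. □

The correspondence in (i) and the normal equations (5) are known, see [11] and [9, Props. 2.2 and 2.3]. Appendix B proves the whole lemma.

## III. Stationary Points and Mode Collapse

### A. Uniqueness on an Interval

**Theorem 1.** Let $d=1$. For every $L>0$ there exist $\bar\eta,C_L>0$ with the following property. If $[h]\le L$ and $\eta:=[h]_{1/\kappa}\le\bar\eta$, then $f_\kappa$ has exactly one stationary point $y$. It is the global minimizer, and
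$$\|\ln(p_y/p^\star)\|_\infty\le C_L\,\eta,\qquad f_\kappa(y)\le C_L\,\eta^2/\kappa.\qquad\square$$

If $h$ is Hölder continuous with exponent $s\in(1/2,1]$, then $[h]_{1/\kappa}=O(\kappa^{1/2-s})$. Hence the theorem applies for all large $\kappa$, whatever the number and depth of the modes. By compactness of the sublevel sets, the gradient flow and the natural gradient flow of $f_\kappa$ then reach the optimum from every initial condition.

### B. Collapse at the Critical Exponent

**Theorem 2.** Let $d\ge1$ and $\alpha\in(0,1)$. There exist $h$ with $[h]<\infty$, a slab $\mathcal A\subset\mathcal C$ with $p^\star(\mathcal A)\ge\alpha$, and infinitely many orders $\kappa$ at which $f_\kappa$ has a local minimizer $y_\kappa$ with
$$p_{y_\kappa}(\mathcal A)=O(1/\kappa),\qquad f_\kappa(y_\kappa)=-\ln\big(1-p^\star(\mathcal A)\big)+O(1/\kappa).\qquad\square$$

**Remark 1.** For this target $E_\kappa(h)=O(\kappa^{-1/2})$, so $\min f_\kappa\to0$. Therefore a target can be arbitrarily close to the model, uniformly in log-density, and still produce collapse. By Proposition 1(ii), the collapsed states are realized by local minimizers of the swarm problem (1). □

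### C. Higher-Dimensional Workspaces

**Theorem 3.** Let $d\ge2$. Every stationary point $y$ of $f_\kappa$ satisfies
$$1-e^{-f_\kappa(y)}\le2E_\kappa(h)^2+e^B\Big(27\,d\,e^B(\kappa+1)^2E_\kappa(h)^2\Big)^{\frac d{d-1}}.\tag{7}$$
Moreover, there is $c_d>0$, depending only on $d$, such that $f_\kappa$ has exactly one stationary point whenever
$$\kappa^dE_\kappa(h)\le c_d\,e^{-3B/2}.\tag{8}$$
□

Jackson's theorem gives $E_\kappa(h)=o(\kappa^{-k})$ for $h\in C^k(\mathcal C)$. Hence the worst stationary cost tends to zero if $h\in C^1$, and the stationary point is eventually unique if $h\in C^d$.

## IV. Landscape Analysis

### A. Preparatory Results

The four lemmas below are proved in Appendices C–F. The first is the maximum principle. It requires no bound on the weight.

**Lemma 2.** Let $d=1$, and let $W$ and $p>0$ be continuous with $\int qWp=0$ for all $q\in\mathcal P_\kappa$. Then, for every $Q\in\mathcal P_\kappa$, the function
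$$F(c):=\int_{-1}^cQ'Wp$$
attains its maximum over $[-1,1]$ at a zero of $W$. □

The second lets us integrate by parts against a Hölder function.

**Lemma 3.** Let $d=1$. There is an absolute constant $C$ such that the following hold.

(i) There is $r$ with $h-r\in\mathcal P_\kappa$ and $\sqrt\kappa\,\|r\|_\infty+[r]\le C[h]_{1/\kappa}$.

(ii) Let $I$ be an interval with endpoints $z,z'$, and let $Q\in\mathcal P_\kappa$ satisfy $|Q|\le\tau$ on $I$. Let $G\in C^1$ satisfy $G(0)=0$ and $|G'|\le K$ on $[-\tau,\tau]$. Then, for every $u$ with $[u]<\infty$,
$$\Big|\int_z^{z'}u\,(G(Q))'-u\,G(Q)\big|_z^{z'}\Big|\le CK[u]\sqrt\kappa\,\|Q\|_{2,I}.\qquad\square$$

The third says that a polynomial cannot be large on one set and very small on the rest of the cube.

**Lemma 4.** Let $d\ge2$ and let $\lambda$ be the uniform probability measure on $\mathcal C$. For $Q\in\mathcal P_\kappa$, set $S:=\{|Q|>1\}$ and $u:=\lambda(S)$. Then
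$$u^{1-1/d}-u\le(\kappa+1)^2\int_{\mathcal C\setminus S}Q^2\,d\lambda.\qquad\square$$

The last bounds the leading coefficient of a polynomial that is small on most of an interval. For $I=[z,z']$, let $\omega_I$ be the probability measure with density $\pi^{-1}((c-z)(z'-c))^{-1/2}$.

**Lemma 5.** Let $|I|\ge1$, let $b,\sigma\in(0,1)$, and let $R$ be a polynomial of degree at most $\kappa$ with coefficient $a_R$ of $c^\kappa$. Assume that
$$|\{c\in I:|R(c)|>v\}|\le b^2/v^2\ \text{ for all }v\in[b,1],\qquad \omega_I(\{|R|>2\kappa\})\le\sigma .$$
Then
$$|a_R|\,(|I|/4)^\kappa\le b\exp\big(1+b\ln(2\kappa)+2\kappa\sigma\tan(\pi\sigma/2)\big).\qquad\square$$

### B. Proof of Theorem 1

Here $C$ denotes constants that depend only on $L$. Take $r$ from Lemma 3(i), so that $\varepsilon:=\|r\|_\infty\le C\eta/\sqrt\kappa$ and $[r]\le C\eta$. We choose $\bar\eta\le1$ small enough that $\varepsilon\le1/2$. The function $\rho:=e^{-r}p^\star$ then satisfies
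$$C^{-1}\le\rho\le C,\qquad[\rho]\le C,\qquad[r\rho]\le C\eta .$$

Consider any stationary point, with residual $W$. Let $Q:=W+r$, so that $e^Wp^\star=e^Q\rho$, and let $\tau:=\min\{1/2,\|Q\|_\infty\}$. We claim that
$$\tau\le C\eta.\tag{9}$$
This is clear if $\tau\le\varepsilon$, so assume $\tau>\varepsilon$. By (5) and Lemma 2, the function
$$F(c)=\int_{-1}^cQ'(Q-r)e^Q\rho$$
has a maximizer $z$ with $W(z)=0$. In particular, $|Q(z)|=|r(z)|\le\varepsilon<\tau$. Let $z'\in[-1,1]$ be a point nearest to $z$ with $|Q(z')|=\tau$, and let $I$ be the interval between them. On $I$ we have $|Q|\le\tau\le1/2$, so (6) gives
$$\sqrt\kappa\,\|Q\|_{2,I}\le C\sqrt\kappa\,\varepsilon\le C\eta .$$
Since $z$ maximizes $F$,
$$0\ge F(z')-F(z)=\int_z^{z'}\rho\,(U(Q))'-\int_z^{z'}r\rho\,(e^Q-1)'.\tag{10}$$

Apply Lemma 3(ii) to the first integral, with $G=U$ and $K=2\tau$. Using (3), that integral is at least
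$$\rho(z')U(Q(z'))-\rho(z)U(Q(z))-C\tau\eta\ \ge\ \tau^2/C-C\varepsilon^2-C\tau\eta .$$
Apply it to the second integral, with $G(t)=e^t-1$ and $K=2$. Its absolute value is at most $C\varepsilon\tau+C\eta^2$. Since $\varepsilon\le C\eta$, inequality (10) yields $\tau^2\le C(\tau\eta+\eta^2)$, which proves (9).

For small $\bar\eta$, (9) forces $\tau<1/2$, and so $\|Q\|_\infty=\tau$. Thus every stationary point has $\|W\|_\infty\le\min\{1,C\eta\}$. By Lemma 1(iii), there is exactly one, and it is the global minimizer. Next, (3), (4) and (6) give $1-e^{-f_\kappa(y)}\le2\varepsilon^2\le1/2$, whence $f_\kappa(y)\le4\varepsilon^2\le C\eta^2/\kappa$. The uniform bound follows from $\ln(p_y/p^\star)=W+f_\kappa(y)$. ∎

### C. Proof of Theorem 2

We place a small oscillation of degree $\kappa$ on the left part of the workspace. A polynomial that follows it must have a large leading coefficient, and this prevents it from also fitting the target further to the right.

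*Step 1: the target.* Let $d=1$. After an affine change of variable, the workspace is $[-1,M]$, with $M$ as large as we wish. We take $\mathcal A:=[0,M]$. For $n\ge2$, let
$$\Theta_n(c):=\tfrac12(T_{n-2}-T_n)(2c+1),\qquad\chi_n:=\Theta_n\mathbf 1_{[-1,0]}.$$
If $2c+1=\cos\vartheta$, then $\Theta_n(c)=\sin\vartheta\,\sin((n-1)\vartheta)$. Hence $|\chi_n|\le1$ and $\chi_n$ is $4n$-Lipschitz. Moreover, $\Theta_n\le0$ on $[0,M]$, and its leading coefficient is $-4^{n-1}$. With $\kappa_j:=2^{j^2}$, define
$$h(c):=8\max\{-c,0\}+A\sum_{j\ge j_0}\kappa_j^{-1/2}\chi_{\kappa_j}(c).$$
Here $A:=9C_0$ with $C_0:=5\sqrt{12}\,e^{2+300\pi}$, and $j_0$ is such that $A\sum_{j\ge j_0}\kappa_j^{-1/2}\le0.01$. We have $[h]<\infty$, because $\sum_j\kappa_j^{-1/2}\min\{2,4\kappa_jt\}=O(\sqrt t)$. Also,
$$e^h=1\text{ on }[0,M],\qquad e^h\ge0.99\text{ on }[-1,0],\qquad e^h\ge54\text{ on }[-1,-\tfrac12].\tag{11}$$
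Since $h\le8.01$, we can fix $M$ so that $p^\star(\mathcal A)\ge\alpha$.

From now on $\kappa=\kappa_j$ with $j$ large, and asymptotic notation refers to $j\to\infty$. Set
$$\delta:=A/\sqrt\kappa,\qquad\beta:=12/\kappa,\qquad\gamma:=0.81\beta .$$
The terms of $h$ preceding the $j$-th summand have total Lipschitz constant $o(\sqrt\kappa)$. By Jackson's theorem, their sum is within $o(\kappa^{-1/2})$ of some $P^\circ\in\mathcal P_\kappa$. The later terms add up to $o(\kappa^{-1/2})$. Thus
$$h=P^\circ+\delta\chi_\kappa+\xi,\qquad\|\xi\|_\infty=o(\kappa^{-1/2}).\tag{12}$$
For $P\in\mathcal P_\kappa$, write $X:=P-P^\circ$ and $Y:=X-\delta\Theta_\kappa$. Then $W=P-h$ equals $Y-\xi$ on $[-1,0]$ and $X-\xi$ on $[0,M]$. Define
$$J_-(P):=\int_{-1}^0U(W)e^h,\qquad J_+(P):=\int_0^M(1-U(W)),$$
so that
$$\mathcal L(P)=p^\star(\mathcal A)+\frac{J_-(P)-J_+(P)}{\int e^h}.\tag{13}$$

*Step 2: a barrier.* Let $\Omega:=\{P\in\mathcal P_\kappa:J_-(P)\le\beta\}$. We claim that, for large $j$ and every $P\in\Omega$,
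$$|D|<\gamma,\qquad\text{where }D:=\{c\in[0,M]:|X(c)|\le\kappa\}.\tag{14}$$
All estimates in this step are uniform over $\Omega$. If $2\|\xi\|_\infty\le v\le1$, then $|Y|>v$ implies $U(W)\ge v^2/16$ on $[-1,0]$. Therefore, for these $v$,
$$|\{c\in[-1,0]:|Y(c)|>v\}|\le17\beta/v^2.\tag{15}$$
Apply Lemma 5 to $Y$ on $[-1,0]$ with $b=\sigma=5\sqrt\beta$. The condition on $\sigma$ follows from (15) with $v=1$ and from inequality (18) in Appendix F. Since $2\kappa\sigma\tan(\pi\sigma/2)\to300\pi$, we obtain
$$|a_Y|\,4^{-\kappa}\le C_0/\sqrt\kappa=\delta/9.\tag{16}$$
In particular $a_X=a_Y-\delta4^{\kappa-1}\ne0$, so we can write $X(c)=a_X\prod_{i=1}^\kappa(c-\zeta_i)$.

Suppose that $|D|\ge\gamma$. We close the gaps of $D$, following an idea of Pólya [14]. Let $\Psi(c):=c$ for $c\le0$ and $\Psi(c):=|D\cap[0,c]|$ for $c\ge0$, and set
$$\tilde X(c):=a_X\prod_{i=1}^\kappa\big(c-\Psi(\operatorname{Re}\zeta_i)\big).$$
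As $\Psi$ is $1$-Lipschitz, $|\tilde X(\Psi(c))|\le|X(c)|$ for all real $c$. As $\Psi(D)=[0,|D|]$, it follows that
$$|\tilde X|\le\delta+|Y|\ \text{ on }[-1,0],\qquad|\tilde X|\le\kappa\ \text{ on }[0,\gamma].$$

We check the hypotheses of Lemma 5 for $\tilde X$ on $I:=[-1,\gamma]$, with $b=2\delta$. For $v\in[2\delta,1]$, inequality (15) gives
$$|\{c\in I:|\tilde X(c)|>v\}|\le\gamma+68\beta/v^2\le b^2/v^2 .$$
The set $S:=\{c\in I:|\tilde X(c)|>2\kappa\}$ lies in $[-1,0]$. On it $|W|>\kappa$, so $U(W)\ge1-o(1)$. Then (11) and $J_-(P)\le\beta$ give
$$|S|\le1.02\beta,\qquad|S\cap[-1,-\tfrac12]|\le0.02\beta .$$
The density of $\omega_I$ increases with the distance from the midpoint of $I$. Hence
$$\begin{aligned}\omega_I(S)&\le\omega_I([-1,-1+0.02\beta])+\omega_I([-1.02\beta,0])\\&=\frac{2+o(1)}\pi\big(\sqrt{0.02}+\sqrt{1.83}-\sqrt{0.81}\big)\sqrt\beta\ \le\ \frac{1.2}\pi\sqrt\beta=:\sigma .\end{aligned}$$
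Now $2\kappa\sigma\tan(\pi\sigma/2)\to17.28/\pi<5.6$, whereas $\kappa\ln|I|\to9.72$. Lemma 5 yields
$$|a_X|\,4^{-\kappa}\le2\delta\,e^{1+5.6-9.72+o(1)}<\delta/8.\tag{17}$$
But $|a_X-a_Y|\,4^{-\kappa}=\delta/4$, which contradicts (16) and (17). This proves (14).

*Step 3: the local minimizer.* We have $1-U\le1$ everywhere, and $1-U(t)\le\kappa e^{1-\kappa}$ for $|t|\ge\kappa-1$. So (14) implies
$$J_+(P)\le\gamma+M\kappa e^{1-\kappa}\le0.9\beta\qquad\text{for all }P\in\Omega .$$
Consider $P_0:=P^\circ+\delta\Theta_\kappa$. Its residual is $-\xi$ on $[-1,0]$ and at most $\|\xi\|_\infty\le1$ on $[0,M]$. Therefore $J_-(P_0)=o(\beta)$ and $J_+(P_0)\ge0$, and in particular $P_0\in\Omega$.

The Fatou argument of Appendix B gives $\liminf J_-(P)\ge0.99>\beta$ as $\|P\|_\infty\to\infty$, so $\Omega$ is compact. Let $P$ minimize $\mathcal L$ on $\Omega$. Comparison with $P_0$ gives
$$-0.9\beta\le J_-(P)-J_+(P)\le o(\beta).$$
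Hence $J_-(P)\le0.9\beta+o(\beta)<\beta$. So $P$ is an interior point of $\Omega$ and an unconstrained local minimizer of $\mathcal L$. Lemma 1(i) and (13) provide a local minimizer $y_\kappa$ of $f_\kappa$ with
$$e^{-f_\kappa(y_\kappa)}=1-p^\star(\mathcal A)+O(1/\kappa).$$
By (6) and (12), $p_{y_\kappa}(\{|W|>1\})=O(1/\kappa)$. The rest of $\mathcal A$ is contained in $D$, and there $p_{y_\kappa}=e^{f_\kappa(y_\kappa)+W}p^\star=O(1)$. By (14), $p_{y_\kappa}(\mathcal A)=O(1/\kappa)$.

*Step 4: higher dimensions.* Let $h$ and $P$ depend only on the first coordinate. The $d$-dimensional cost of any $\tilde P\in\mathcal P_\kappa$ is the average over $c'$ of the one-dimensional costs of its slices $\tilde P(\cdot,c')$. If $\tilde P$ is close to $P$, then so are all its slices. Hence $P$ remains a local minimizer, with the same cost and the same first marginal. ∎

### D. Proof of Theorem 3

Let $r$ be the error of a best approximation of $h$, so that $\varepsilon=E_\kappa(h)$. If $\varepsilon>1/2$, the right-hand side of (7) exceeds $1$. So assume $\varepsilon\le1/2$. Take $W$ and $Q$ as in Lemma 1, and $S$ and $u$ as in Lemma 4.

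By (6), $p_y(S)\le1/4$, and in particular $u<1$. On $\mathcal C\setminus S$ we have $|W|\le3/2$. By (4), any two values of $p_y$ on this set differ by a factor of at most $e^{B+3}$. Therefore
$$\frac1{1-u}\int_{\mathcal C\setminus S}Q^2d\lambda\le e^{B+3}\,\frac{\int Q^2p_y}{p_y(\mathcal C\setminus S)}\le27e^B\varepsilon^2 .$$
Lemma 4 and the inequality $1-u\le d(1-u^{1/d})$ now give
$$u^{1-1/d}(1-u^{1/d})\le27\,d\,e^B(\kappa+1)^2\varepsilon^2\,(1-u^{1/d}).$$
We cancel the positive factor $1-u^{1/d}$ to bound $u$. Since $\{W<-2\}\subset S$, relations (3), (4) and (6) yield
$$1-e^{-f_\kappa(y)}\le2\varepsilon^2+p^\star(S)\le2\varepsilon^2+e^Bu .$$
This proves (7).

Next, assume (8) with $108\,d\,c_d^2\le1$. Then $\varepsilon\le1/8$, and (7) gives
$$\int U(W)p^\star\le110\,d\,c_d^2\,e^{-B}\kappa^{-2d}.$$
Suppose that $\|Q\|_\infty>1/2$. By Markov's inequality $\|\partial_iQ\|_\infty\le\kappa^2\|Q\|_\infty$, we have $|Q|\ge1/4$ on a subcube of side $1/(2d\kappa^2)$. There $|W|\ge1/8$, so
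$$\int U(W)p^\star\ge\tfrac1{256}\,e^{-B}(4d\kappa^2)^{-d}.$$
For small $c_d$, the two bounds are incompatible. Hence every stationary point has $\|W\|_\infty\le1$, and Lemma 1(iii) completes the proof. ∎

## V. Examples

We give two analytical examples on the planar workspace of [1]. In both, $\nu\ge1$ controls the depth of the valleys between the modes.

First, let $h=\nu h_0$, where $h_0$ is real analytic near $\mathcal C$ and has any number of local maxima. Then $B=O(\nu)$ and $E_\kappa(h)=O(\nu\varrho^{-\kappa})$ for some $\varrho>1$. Condition (8) holds for all $\kappa\ge C\nu$, with $C$ depending only on $h_0$. Thus an order linear in $\nu$ removes every spurious stationary point, although the modes are separated by regions of exponentially small density.

Second, let the target consist of two Gaussian clusters with covariance $\nu^{-1}I_2$, centered at $(\pm\frac12,0)$. We can take
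$$h(c)=-\tfrac\nu2\|c\|^2+\ln\cosh(\nu c_1/2),\qquad B\le3\nu/2 .$$
The second term is analytic and bounded by $\nu$ inside the ellipse with foci $\pm1$ and semi-minor axis $1/\nu$, because $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. Bernstein's theorem gives $E_\kappa(h)\le2\nu^2(1+1/\nu)^{-\kappa}$ for $\kappa\ge2$. Hence the stationary point is unique for all $\kappa\ge C\nu^2$, with $C$ absolute.

## VI. Conclusions

Whether a richer macroscopic state prevents mode collapse depends on the regularity of the target. On an interval, it does so for every Hölder exponent above $1/2$ and can fail at $1/2$. In higher dimensions, it does so for $C^1$ log-targets and can again fail at $1/2$. We have not determined the critical exponent within $[1/2,1]$ for $d\ge2$, and we have not optimized the constants.

## Appendix

### A. Proof of Proposition 1

The map $y\mapsto\nabla\ln Z(y)+wy$ is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\mathbb R^m$. By (2), at a regular $x$ the Jacobian of $\theta$ with respect to the interior agents has rank $m$. The chain rule gives (i).

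For (ii), it suffices to find a regular $x$ with $\theta(x)=y$, since $\theta$ is continuous. Because $p_y>0$, the point $\nabla\ln Z(y)=\int\phi\,p_y$ is interior to the convex hull of $\phi(\mathcal C)$. For small $w$, so is $\bar\mu:=\nabla\ln Z(y)+wy$.

Fix a regular configuration $z$ of $n$ interior points. One exists because no nonzero combination of the $\phi_i$ has identically zero gradient. For some $t\in(0,1)$ and some finite convex combination,
$$\bar\mu=t\,\mu(z)+(1-t)\sum_l\lambda_l\phi(c_l).$$
Take $\lfloor tN/n\rfloor$ copies of $z$, and distribute the other agents so that $(1-t)\lambda_lN+O(1)$ of them sit at $c_l$. The resulting moments are $\bar\mu+O(1/N)$. Since $\mu$ is a submersion at $z$, for large $N$ a small common perturbation of the copies removes this error and preserves regularity. ∎

### B. Proof of Lemma 1

The map $(y,a)\mapsto P=h+\ln(p_y/p^\star)+a$ is a diffeomorphism from $\mathbb R^{m+1}$ onto $\mathcal P_\kappa$. In these coordinates,
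$$\mathcal L=1-e^a(1-a-f_\kappa(y)),\qquad\partial_a\mathcal L=e^a(a+f_\kappa(y)),\qquad\nabla_y\mathcal L=e^a\nabla f_\kappa(y).$$
For fixed $y$, the only critical value of $a$ is the minimizer $a=-f_\kappa(y)$, where $\mathcal L=1-e^{-f_\kappa(y)}$. This gives the correspondence and (4). Differentiating $\mathcal L$ in the direction $q$ gives (5).

For (ii), taking $q=Q$ in (5) shows that $Q$ and $W$ are orthogonal in $L^2(p_y)$. Since $r=Q-W$ and $f_\kappa\ge0$, (6) follows.

For (iii), let $\|P_n\|_\infty\to\infty$. Along a subsequence, $P_n/\|P_n\|_\infty$ converges to a nonzero polynomial, so $|P_n|\to\infty$ almost everywhere. Fatou's lemma gives $\liminf\mathcal L(P_n)\ge1$. Taking $a=-f_\kappa(y)$, we conclude that $f_\kappa(y)\to\infty$ as $\|y\|\to\infty$.

Finally, let $W_1,W_2\ge-1$ be stationary residuals. Their difference lies in $\mathcal P_\kappa$, so (5) gives
$$\int(W_1-W_2)\big(W_1e^{W_1}-W_2e^{W_2}\big)p^\star=0 .$$
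Since $te^t$ is strictly increasing on $[-1,\infty)$, we get $W_1=W_2$. ∎

### C. Proof of Lemma 2

Let $z$ maximize $F$, and suppose that $W(z)\ne0$. Either $z=\pm1$, or $F'(z)=0$ and hence $Q'(z)=0$. In both cases, $q:=kQ'$ belongs to $\mathcal P_\kappa$, where
$$k(c):=\frac{1-c^2}{c-z},\qquad k'(c)=-1-\frac{1-z^2}{(c-z)^2}.$$
Thus $\int kF'=\int qWp=0$. We integrate by parts on each side of $z$, using the primitive $F-F(z)$. The boundary terms vanish. Indeed, $k=0$ at an endpoint other than $z$. If $z$ is interior, then $F(c)-F(z)=o(|c-z|)$, and if $z$ is an endpoint, then $k$ is bounded. We obtain
$$\int_{-1}^1\Big(1+\frac{1-z^2}{(c-z)^2}\Big)\big(F(c)-F(z)\big)\,dc=0 .$$
The integrand is nonpositive, so $F$ is constant. Since $\int Wp=0$, the function $W$ has a zero, and that zero also maximizes $F$. ∎

### D. Proof of Lemma 3

(i) Extend $h$ by constants to $[-2,2]$, and let $\omega$ be its modulus of continuity. Convolve $\vartheta\mapsto h(2\cos\vartheta)$ with a Jackson kernel of degree at most $\kappa$, which is even, nonnegative and of unit mass. The result is $P^\circ(2\cos\vartheta)$ with $P^\circ\in\mathcal P_\kappa$. It has error at most $C\omega(1/\kappa)$, and its modulus of continuity in $\vartheta$ is at most $2\omega$. Since $\arccos(c/2)$ is $1$-Lipschitz on $[-1,1]$, the function $r:=h-P^\circ$ satisfies there
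$$\|r\|_\infty\le C\omega(1/\kappa),\qquad|r(c)-r(c')|\le C\omega(\min\{|c-c'|,1/\kappa\}).$$
Now use $\omega(t)\le[h]_{1/\kappa}\sqrt t$ for $t\le1/\kappa$.

(ii) Both sides are invariant under affine changes of variable, so let $I=[-1,1]$. Let $\tilde u$ be the piecewise linear interpolant of $u$ at the points $\cos(j\pi/\kappa)$, $j=0,\dots,\kappa$. The cell containing $c$ has length comparable to
$$\Delta(c):=\kappa^{-1}\sqrt{1-c^2}+\kappa^{-2}.$$
Hence $|u-\tilde u|\le C[u]\Delta^{1/2}$ and $|\tilde u'|\le C[u]\Delta^{-1/2}$. As $\tilde u=u$ at $\pm1$, the quantity to be bounded equals
$$\Big|\int(u-\tilde u)G'(Q)Q'-\int\tilde u'G(Q)\Big|\le CK[u]\,\|\Delta^{-1/2}\|_{2,I}\big(\|\Delta Q'\|_{2,I}+\|Q\|_{2,I}\big).$$
Here $\int\Delta^{-1}\le\pi\kappa$. Expanding $Q$ in Legendre polynomials gives the standard inequalities
$$\|\sqrt{1-c^2}\,Q'\|_{2,I}\le\sqrt{\kappa(\kappa+1)}\,\|Q\|_{2,I},\qquad\|Q'\|_{2,I}\le\sqrt3\,\kappa^2\|Q\|_{2,I}.$$
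Therefore $\|\Delta Q'\|_{2,I}\le C\|Q\|_{2,I}$, which finishes the proof. ∎

### E. Proof of Lemma 4

For a univariate $q$ of degree at most $\kappa$ and an interval $J$, the Legendre expansion and the Cauchy–Schwarz inequality give
$$|J|\max_Jq^2\le(\kappa+1)^2\int_Jq^2 .$$
Consider a segment that crosses $\mathcal C$ parallel to the $i$-th axis and meets $S$. Every component $J$ of $\{|Q|\le1\}$ on this segment has an endpoint where $|Q|=1$. Hence $|J|\le(\kappa+1)^2\int_JQ^2$.

Let $S_i$ be the union of these segments. Summing over the components and integrating over the segments gives
$$\lambda(S_i)-u\le(\kappa+1)^2\int_{\mathcal C\setminus S}Q^2d\lambda .$$
The Loomis–Whitney inequality [15] states that $u^{d-1}\le\prod_i\lambda(S_i)$. So $\lambda(S_i)\ge u^{1-1/d}$ for some $i$. ∎

### F. Proof of Lemma 5

Among sets $S\subset I$ of given length, $\omega_I(S)$ is largest for two equal end intervals. By convexity of the arcsine,
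$$\omega_I(S)\le\tfrac4\pi\arcsin\sqrt{|S|/(2|I|)}\le\sqrt{|S|/|I|}\le\sqrt{|S|}.\tag{18}$$
We may assume $a_R\ne0$. The measure $\omega_I$ is the equilibrium measure of $I$, so $\int\ln|c-\zeta|\,d\omega_I(c)\ge\ln(|I|/4)$ for all $\zeta\in\mathbb C$. Factoring $R$, we obtain
$$\ln\big(|a_R|(|I|/4)^\kappa\big)\le\int\ln|R|\,d\omega_I\le\ln b+\int_b^\infty\omega_I(\{|R|>v\})\,\frac{dv}v .$$
By (18), the range $v\in[b,1]$ contributes at most $1$, and the range $[1,2\kappa]$ at most $b\ln(2\kappa)$.

For $v>2\kappa$, we use the sharp Remez inequality [16, Thm. 2.1], see also [17]. It states that an even trigonometric polynomial of degree at most $\kappa$ which is bounded in modulus by $1$ outside a subset of the period of measure $s\in(0,2\pi)$ is bounded everywhere by $T_{2\kappa}(\sec(s/4))$. We apply it to $R/(2\kappa)$, in the cosine parametrization of $I$, with $s=2\pi\sigma$. This gives
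$$\ln\frac{\max_I|R|}{2\kappa}\le\ln T_{2\kappa}\big(\sec(\pi\sigma/2)\big)\le2\kappa\tan(\pi\sigma/2).$$
Hence the last range contributes at most $2\kappa\sigma\tan(\pi\sigma/2)$. ∎
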